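\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bH}{\overline{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Learning Gaussians under Unknown Sample Selection\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
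We give a polynomial time algorithm for learning the multivariate Heckman selection model, in which each coordinate of a Gaussian vector is revealed only when an unobserved, correlated Gaussian variable is positive. Earlier efficient algorithms for coordinatewise censoring need to know the selection rule. Here the rule, the mean and the covariance are all unknown. The algorithm learns the observed distribution to total variation error $\eps$ in time $\poly(d,\kappa,1/\eps)$, where $\kappa$ is the condition number of the outcomes. If every pair of coordinates is seen together with non-negligible probability, it also recovers the uncensored Gaussian. We show that a polynomial dependence on $\kappa$ is necessary, even when $99\%$ of the records are complete: under a standard lattice assumption, efficient learners need $\kappa^{1-o(1)}$ samples on instances where inefficient ones need only a number logarithmic in $\kappa$. The algorithm extends to regression with arbitrary bounded covariates and requires no exclusion restriction.
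\end{abstract}

\section{Introduction}

Entries of a data set are often missing for reasons related to their values. A wage is recorded only if a person chooses to work, and a test result only if a doctor orders the test. The classical description of this effect is Heckman's selection model~\cite{Hec79}. In this work we ask whether that model can be learned efficiently when there are many outcomes, each with its own unknown selection rule.

A \emph{selection model} is a jointly Gaussian pair $(y,s)\in\R^d\times\R^d$ with arbitrary mean and arbitrary, possibly singular, covariance. We call $y$ the outcomes and $s$ the selection variables. One sample, or \emph{record}, is
\[
(S,\,y_S),\qquad\text{where } S=\{i\in[d]: s_i>0\}.
\]
The values of $s$ are never seen. There are two natural goals. The first is to find a selection model whose records are close in total variation distance ($\TV$) to the observed ones. The second is to undo the selection bias and recover the law of $y$. The second goal needs some overlap, since the covariance of two outcomes that never appear together is in general not identifiable.

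The model contains several familiar ones. Taking $s=y$ gives Tobit censoring, taking $s_2=-s_1$ gives switching regression, and ignoring $y$ gives the multivariate probit model; see~\cite{Ame84} for the first two. Taking $s_i=b_i-v_i^\top y$ gives the \emph{linear thresholding} model of Bhattacharyya, Daskalakis, Gouleakis and Wang~\cite{BDGW25}, which is the closest setting with a polynomial time guarantee.

That guarantee is for estimating the mean. It assumes that the covariance and all of the $v_i,b_i$ are known, that every set of up to a constant fraction of the coordinates is often seen in full, and that there is an always observed set of ``anchor'' coordinates given which no possible pattern $S$ is rare. Efficient algorithms that handle an unknown covariance apply when each coordinate censors itself by a known rule~\cite{WDS19,BDGW25}, or when whole records are kept or discarded~\cite{DGTZ18,LMZ24,LSSW26}. The econometric estimators for the general model~\cite{Yen05,Tau10} come with asymptotic guarantees. To our knowledge it has remained open whether either goal can be met in polynomial time when the covariance and the coordinatewise selection rules are both unknown.

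\subsection{Our Results}

Our first result meets both goals.

\begin{theorem}\label{thm:main}
There is an algorithm with the following guarantee. It is given $\eps\in(0,1)$, $\kappa\ge1$, and records from a selection model in which $\Cov(y)$ has condition number at most $\kappa$. Using $\poly(d,\kappa,1/\eps)$ records and time, it outputs with probability at least $0.99$ a selection model whose records are within $\TV$ distance $\eps$ of the true ones.

If it is also given $\alpha>0$ with $\Pr[i,j\in S]\ge\alpha$ for all $i,j$, then with $\poly(d,\kappa,1/\eps,1/\alpha)$ records and time the law of $y$ in its output is within $\TV$ distance $\eps$ of the true law of $y$.
\end{theorem}

The first part assumes nothing about the selection variables. They may be linearly dependent, they may be deterministic functions of $y$, and their means may be arbitrary. For linear thresholding, the second part removes the known covariance, the known rule and the anchors of~\cite{BDGW25}, and asks only that pairs be seen together.

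A Gaussian can be learned with no dependence on $\kappa$ when it is uncensored, or truncated to a known set of constant mass~\cite{DGTZ18}. One might expect the same here when most records are complete, that is, have $S=[d]$. Our second result rules this out. Let $\mathcal M(d,\kappa)$ be the set of selection models with $\E y=0$, $I\preceq\Cov(y)\preceq\kappa I$ and $\Pr[S=[d]]\ge0.99$.

\begin{theorem}\label{thm:lower}
Consider algorithms that succeed with probability $2/3$ on every model in $\mathcal M(d,\kappa)$.
\begin{enumerate}
\item[(a)] Fix constants $C,c>0$. If Continuous LWE is hard, no algorithm running in time $\poly(d,\kappa,1/\eps)$ learns the law of the records to $\TV$ error $\eps$ from $(d/\eps)^C\kappa^{1-c}$ records. This holds whether it outputs a selection model or any efficiently evaluable density. Without a time limit, $O(d^2\log(d\kappa/\eps)/\eps^2)$ records suffice.
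\item[(b)] For infinitely many $d$ and all $\kappa\ge2$, learning the law of $y$ to $\TV$ error $1/d$ requires $\Omega(\min\{\kappa/d,\,e^{\Omega(d^{1/5})}\})$ records, regardless of running time.
\end{enumerate}
\end{theorem}

The assumption in part (a) follows from the quantum hardness of worst-case lattice problems~\cite{BRST21} and is stated in Section~\ref{sec:lower}. The two theorems show that the complexity of both goals is polynomial in $\kappa$. We have not tried to match the exponents, and the polynomials in our upper bounds are large.

\subsection{Guarantees with Covariates}

Selection models are usually fitted with covariates, and we prove the algorithmic result in that generality. Let $x\in\R^k$ be drawn from any unknown distribution on the unit ball. Let $(u,z)$ be a centered Gaussian vector independent of $x$ with $\Var(z_i)=1$, and put
\begin{equation}\label{eq:model}
y_i=A_i^\top x+u_i,\qquad t_i=B_i^\top x,\qquad \chi_i=\mathbf 1\{z_i>t_i\}.
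\end{equation}
A record is $(x,S,y_S)$ with $S=\{i:\chi_i=1\}$. For $R\ge1$, the model is \emph{$R$-bounded} if $\norm{A_i},\norm{B_i}\le R$ and $\Var(u_i)\le1$ for all $i$. All models share the true distribution of $x$, and we use the same letter for a model and the law of its records. We write $P^\gamma$ for the model obtained from $P$ by adding independent $N(0,\gamma^2)$ noise to every outcome.

\begin{theorem}[Selection models with covariates]\label{thm:cov}
There is an algorithm that, given $\eps,\gamma\in(0,1)$ and $\poly(d,k,R,1/\eps,1/\gamma)$ records from an $R$-bounded model $P$, outputs in polynomial time an $R$-bounded model $\widehat P$ such that the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(a)] $\TV(\widehat P^\gamma,P^\gamma)\le\eps$.
\item[(b)] If $\Cov(u)\succeq I/\kappa$ and $\gamma\le\eps/(2d\sqrt\kappa)$, then $\TV(\widehat P^\gamma,P)\le2\eps$.
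\item[(c)] If $\E[\chi_i\chi_j]\ge\alpha\ge\eps$ for all $i,j$, then every entry of $\Cov(\widehat u)-\Cov(u)$ is at most $\eps/\alpha$ in absolute value, and $\E[\chi_i((\widehat A_i-A_i)^\top x)^2]\le\eps^2$ for all $i$.
\end{enumerate}
\end{theorem}

Part (a) has no condition number, so $\kappa$ matters only for resolving the outcomes at very fine scales. We do not assume an exclusion restriction, meaning a covariate that affects selection but not the outcome. The covariates may even be constant. Appendix~\ref{app:scale} derives Theorem~\ref{thm:main} from that case.

\section{Related Work}

Heckman's two-step estimator~\cite{Hec79} fits a probit model and then regresses on the inverse Mills ratio. Our estimator for a single coordinate begins with these two steps. Without suitable covariates the model can have singular Fisher information and is then identified through skewness, at a slow rate~\cite{LC86,RCBR00}. We use skewness in the same way. Assembling a latent Gaussian model from univariate and bivariate fits is also an old idea~\cite{Mut84}. Wu, Dimakis and Sanghavi~\cite{WDS19} use it for rectified Gaussians with nonnegative means, and \cite{BDGW25} use it for self-censoring by known sets when every pair is often seen. In both works every covariance entry can be estimated. That fails in the first part of Theorem~\ref{thm:main}, and we handle the undetermined entries with the Gaussian interpolation formula of Plackett, Price and Slepian~\cite{Pla54,Pri58,Sle62}.

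In truncated statistics a record is either seen in full or lost. Polynomial time algorithms are known when the truncation set is given~\cite{DGTZ18} or is an unknown halfspace~\cite{LMZ24,LSSW26}; the halfspace algorithm of~\cite{LMZ24} also uses third moments. For more general unknown sets there are superpolynomial statistical query lower bounds~\cite{DKPZ24}. Other efficient algorithms cover self-selection among independent outcomes~\cite{CDIZ23} and mean estimation from coarse data with known covariance~\cite{KMZZZ26}. Verchand et al.~\cite{VPHK26} study statistical-computational gaps when a fraction of the data is subject to an arbitrary missingness mechanism. Our lower bound holds inside the Gaussian selection model, with no contamination.

The hard instances hide a direction in an otherwise Gaussian vector, as in~\cite{DKS17}. The rejection sampling step, and the passage from Continuous LWE to density estimation, follow Bruna, Regev, Song and Tang~\cite{BRST21}. The masks that protect incomplete records are a Gaussian form of additive secret sharing. What we add is a way to produce the hard distribution, to exponential accuracy, from polynomially many linear selection rules.

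\section{Preliminaries}

We write $\phi,\Phi$ for the standard normal density and distribution function. The letters $C,c$ denote positive absolute constants that may change between occurrences. Algorithms use real arithmetic and can sample Gaussians.

\paragraph{Local parameters.} In \eqref{eq:model}, write $u_i=a_iz_i+\sigma_iw_i$, where $\sigma_i\ge0$ and $w_i$ is standard normal and independent of $z_i$. Thus $a_i^2+\sigma_i^2\le1$. We call $(A_i,B_i,a_i,\sigma_i)_{i\le d}$ the \emph{local parameters}. The rest of the model is the covariance matrix $\Gamma$ of $(z_1,w_1,\dots,z_d,w_d)$. We call $\Gamma$ \emph{admissible} if it is positive semidefinite and its diagonal $2\times2$ blocks are the identity.

\paragraph{Closeness.} Let $X_i=(\chi_i,\chi_iy_i)$. Two models are \emph{$\tau$-close} if they can be coupled, with the same $x$, so that $\E\norm{X_i-X_i'}^2\le\tau^2$ for all $i$. This notion satisfies the triangle inequality.

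\paragraph{Orthant probabilities.} Fix $i\ne j$ and $x$, and let $\rho=\Cov(z_i,z_j)$. Put $H(\rho)=\Pr[z_i>t_i,z_j>t_j]$. For $|\rho|<1$, let $m=(\rho t_j-t_i)/\sqrt{1-\rho^2}$ and $Q(\rho)=t_j^2+m^2$. Then $Q(\rho)=t^\top\Sigma_\rho^{-1}t$, where $t=(t_i,t_j)$ and $\Sigma_\rho$ is the covariance of $(z_i,z_j)$. Define
\begin{equation}\label{eq:H}
H_j=-\frac{\partial H}{\partial t_j}=\phi(t_j)\Phi(m),\qquad
H_{ij}=\frac{\partial^2H}{\partial t_i\partial t_j}
=\frac{\phi(t_j)\phi(m)}{\sqrt{1-\rho^2}}
=\frac{e^{-Q/2}}{2\pi\sqrt{1-\rho^2}},
\end{equation}
and define $H_i$ symmetrically. A bar denotes the average over $x$. Plackett's identity~\cite{Pla54} is $\partial H/\partial\rho=H_{ij}$. So $H$ is increasing in $\rho$, and
\begin{equation}\label{eq:holder}
|H(\rho)-H(\rho')|\le\frac{|\arccos\rho-\arccos\rho'|}{2\pi}\le\frac12|\rho-\rho'|^{1/2}.
\end{equation}
Taking equal thresholds and $\rho'=1$ shows that jointly Gaussian standard normals $z,z'$ with $\E(z-z')^2\le\xi$ fall on different sides of any given threshold with probability at most $\sqrt\xi$.

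\begin{lemma}[Perturbations]\label{lem:basic}
Let $P,P'$ be $R$-bounded and $\xi,\tau,\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] If they have the same local parameters and $\norm{\Gamma-\Gamma'}_{\rm op}\le\xi$, they are $CR\xi^{1/8}$-close.
\item[(ii)] If they are $\tau$-close, then $\TV(P^\gamma,P'^\gamma)\le2d\tau/\gamma$.
\item[(iii)] If $\Cov(u)\succeq I/\kappa$, then $\TV(P^\gamma,P)\le2d\gamma\sqrt\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply $\Gamma^{1/2}$ and $\Gamma'^{1/2}$ to the same standard Gaussian vector. Since $\norm{\Gamma^{1/2}-\Gamma'^{1/2}}_{\rm op}\le\sqrt\xi$, both $\E(z_i-z_i')^2$ and $\E(u_i-u_i')^2$ are at most $\xi$, and $\Pr[\chi_i\ne\chi_i']\le\sqrt\xi$. Now use Cauchy--Schwarz and
\begin{equation}\label{eq:X}
\norm{X_i-X_i'}\le|\chi_i-\chi_i'|(1+|y_i|)+\chi_i'|y_i-y_i'|.
\end{equation}

(ii) The sets $S,S'$ differ with probability at most $d\tau^2$. When they agree, the noisy outcomes are at $\TV$ distance at most $\sum_i\norm{X_i-X_i'}/\gamma$.

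(iii) Assume $\gamma\sqrt\kappa\le1$. Write $z=Lu+z^\perp$ with $z^\perp$ independent of $u$. The rows of $L$ have norm at most $\sqrt\kappa$. Let $u'=u+\gamma\zeta$ with $\zeta\sim N(0,I)$ independent, and let $z'=Lu'+z^\perp$. By Pinsker's inequality the laws of $(u,z)$ and $(u',z')$ are within $\sqrt d\,\gamma^2\kappa$. Since $z_i'-z_i$ is independent of $z_i$ and has standard deviation at most $\gamma\sqrt\kappa$, the vectors $z,z'$ select different sets with probability at most $d\gamma\sqrt\kappa$. Finally, $(u',z)$ generates $P^\gamma$.
\end{proof}

\paragraph{Estimation.} We use two routines. One estimates an expectation by an average. The other is projected stochastic gradient descent: for a convex function on a set of diameter $D$, with stochastic gradients of second moment at most $G^2$, its expected excess loss after $N$ steps is $O(DG/\sqrt N)$~\cite{NJLS09}. We make polynomially many calls, each on fresh records and with polynomial variance. By the Markov and Chebyshev inequalities, polynomially many records make all calls accurate except with an arbitrarily small constant probability. We assume throughout that they are.

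\section{Analysis of the Algorithm (Proof of Theorem~\ref{thm:cov})}\label{sec:analysis}

The algorithm first estimates the local parameters, and then chooses $\Gamma$. The first stage has the following guarantee, proved in Section~\ref{sec:local}.

\begin{lemma}[Local parameters]\label{lem:local}
For $\tau\in(0,1/2)$, one can compute $R$-bounded local parameters with $\poly(d,k,R,1/\tau)$ records and time such that the following holds. There is an admissible $\Gamma^\circ\succeq(\tau/R)^CI$ which together with these parameters gives a model $P^\circ$ that is $\tau$-close to $P$. Moreover $\E[\chi_i((\widehat A_i-A_i)^\top x)^2]\le\tau^2$ for all $i$. If $\E\chi_i\ge\alpha$ for all $i$, then $\Cov(u^\circ)$ and $\Cov(u)$ differ by at most $C\tau/\sqrt\alpha$ in each entry.
\end{lemma}

For the rest of this section, every model other than $P$ has these local parameters, and we drop the hats from $\widehat a_i$ and $\widehat t_i$. The matrix $\Gamma^\circ$ is unknown to the algorithm.

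\paragraph{Why estimating $\Gamma^\circ$ is not an option.} The joint law of two coordinates $i\ne j$ is described by
\[
\theta=(\rho,b,b',q)=\big(\Cov(z_i,z_j),\ \Cov(u_i,z_j),\ \Cov(z_i,u_j),\ \Cov(u_i,u_j)\big)\in[-1,1]^4,
\]
which is a linear function of the block $\Gamma_{ij}$. We call $\theta$ admissible if $\norm{\Gamma_{ij}}_{\rm op}\le1$. Any of its entries can be impossible to estimate. For instance, the data say almost nothing about $q$ if the two selection events are nearly disjoint, and little about $\rho$ if they are nearly nested. Nor can we fill in such entries arbitrarily, since the full matrix must be positive semidefinite.

We therefore weight each entry by how often it can affect a record. For $r\in(-1,1)$ define
\[
D_r(\theta,\tilde\theta)=|b-\tilde b|\,\bH_j(r)+|b'-\tilde b'|\,\bH_i(r)+|q-\tilde q|\,\bH(r).
\]
The next two lemmas show that these weighted errors control the $\TV$ distance, and that bivariate moments control the weighted errors.

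\begin{lemma}[Pairs control the whole record]\label{lem:interp}
Let $P_0,P_1$ have the same local parameters and admissible matrices $\Gamma^0\succ0$ and $\Gamma^1$. For $\gamma\le1$,
\[
\TV(P_0^\gamma,P_1^\gamma)\le\sum_{i<j}\Big(2\,|\bH(\rho^1)-\bH(\rho^0)|+\gamma^{-2}\sup_rD_r(\theta^0,\theta^1)\Big),
\]
where each term refers to the pair $(i,j)$, and $r\in(-1,1)$ ranges between $\rho^0$ and $\rho^1$.
\end{lemma}
\begin{proof}
Fix $x$ and a measurable function $f$ from records to $[0,1]$. For $S\subseteq[d]$ put $f_S(u)=\E_\zeta f(x,S,(Ax+u+\gamma\zeta)_S)$ with $\zeta\sim N(0,I)$. This function is smooth and depends only on $u_S$. Gaussian integration by parts, applied to $f-\frac12$, gives $|\partial_if_S|\le1/(2\gamma)$ and $|\partial_i\partial_jf_S|\le1/\gamma^2$ for $i\ne j$. For $\beta>0$ let $g_i=\Phi((z_i-t_i)/\beta)$ and
\[
F(u,z)=\sum_{S}f_S(u)\prod_{i\in S}g_i\prod_{i\notin S}(1-g_i).
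\]
So $F$ is the mean of $f_S$ over a random set that contains each $i$ independently with probability $g_i$. Writing $g_i'=\partial g_i/\partial z_i$, we get for $i\neq j$
\[
|\partial_{z_i}\partial_{z_j}F|\le2g_i'g_j',\qquad
|\partial_{u_i}\partial_{z_j}F|\le g_ig_j'/\gamma,\qquad
|\partial_{u_i}\partial_{u_j}F|\le g_ig_j/\gamma^2 .
\]
Let $\E_v$ refer to the matrix $(1-v)\Gamma^0+v\Gamma^1$, and let $\Delta$ be the difference of the two covariance matrices of $(u,z)$. The Gaussian interpolation formula~\cite{Pri58,Sle62} states that
\[
\E_1F-\E_0F=\frac12\int_0^1\langle\Delta,\E_v\nabla^2F\rangle\,dv .
\]
The diagonal blocks of $\Delta$ vanish. As $\beta\to0$, the quantities $\E_v[g_i'g_j']$, $\E_v[g_ig_j']$ and $\E_v[g_ig_j]$ tend to $H_{ij}$, $H_j$ and $H$ at $\rho^v=(1-v)\rho^0+v\rho^1$, for each $v<1$. They are bounded by $(1-(\rho^v)^2)^{-1/2}$, which is integrable in $v$ because $|\rho^0|<1$, so we may pass to the limit. By Plackett's identity, $|\rho^1-\rho^0|\int_0^1\bH_{ij}(\rho^v)\,dv=|\bH(\rho^1)-\bH(\rho^0)|$. Averaging over $x$ and maximizing over $f$ proves the lemma.
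\end{proof}

Let $M(\theta)$ be the vector of the four moments $\E[\chi_i\chi_j(1,u_i,u_j,u_iu_j)]$. Gaussian integration by parts, with $\partial^2H/\partial t_i^2=t_iH_i-\rho H_{ij}$, gives for $|\rho|<1$
\begin{align}
M_0&=\bH,\qquad M_1=a_i\bH_i+b\,\bH_j,\qquad M_2=b'\,\bH_i+a_j\bH_j,\label{eq:M12}\\
M_3&=q\,\bH+a_ib'\,\E_x[t_iH_i]+a_jb\,\E_x[t_jH_j]+K\,\bH_{ij},\label{eq:M3}
\end{align}
where $K=(b-\rho a_i)(b'-\rho a_j)+(1-\rho^2)a_ia_j$. Since $b-\rho a_i=\Cov(\sigma_iw_i,z_j-\rho z_i)$, every admissible $\theta$ satisfies
\begin{equation}\label{eq:psd}
|b-\rho a_i|,\ |b'-\rho a_j|\le\sqrt{1-\rho^2},\qquad |K|\le2(1-\rho^2).
\end{equation}

\begin{lemma}[Moments control the weighted errors]\label{lem:pair}
There is an absolute constant $C_1$ such that the following holds with $\eta=C_1R\tau^{1/16}$ for $\tau\in(0,1)$. Let $J\subseteq[-1,1]$ be a closed interval on which $\bH$ varies by at most $13\tau$. Let $\theta^\circ,\widehat\theta$ be admissible, with $\rho^\circ,\widehat\rho\in J\cap(-1,1)$ and $\norm{M(\theta^\circ)-M(\widehat\theta)}_\infty\le5\tau$. Then:
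\begin{enumerate}
\item[(a)] $D_{\widehat\rho}(\theta^\circ,\widehat\theta)\le\eta$.
\item[(b)] $D_r(\theta,\tilde\theta)\le D_{\widehat\rho}(\theta,\tilde\theta)+\eta$ for all $r\in J\cap(-1,1)$ and all admissible $\theta,\tilde\theta$ with $\rho,\tilde\rho\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Delta$ for the difference between the values of a quantity at $\theta^\circ$ and at $\widehat\theta$. Let $\omega$ be the average over $x$ of the sum of the oscillations of $H_i$ and $H_j$ on $J\cap(-1,1)$. From \eqref{eq:M12},
\begin{equation}\label{eq:b}
|\Delta b|\,\bH_j(\widehat\rho)+|\Delta b'|\,\bH_i(\widehat\rho)\le C(\tau+\omega).
\end{equation}
Substituting this into \eqref{eq:M3} and using $|t_i|,|t_j|\le R$ gives
\begin{equation}\label{eq:q}
|\Delta q|\,\bH(\widehat\rho)\le CR(\tau+\omega)+|\Delta(K\bH_{ij})|.
\end{equation}
Also $D_r\le D_{\widehat\rho}+C(\tau+\omega)$. So both claims follow whenever $\omega$ and $|\Delta(K\bH_{ij})|$ are $O(\tau^{1/8})$. We show this in the first two of three cases.

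\emph{Case 1: $|J|\ge\tau^{1/2}$.} Let $Q_*(x)=\inf Q(\rho)$ over $\rho\in J\cap(-1,1)$. Given such a $\rho$, any $\rho'$ in the middle half of $J$ is a convex combination of $\rho$ and an endpoint of $J$, with weight at least $1/4$ on $\rho$. Hence $\Sigma_{\rho'}\succeq\Sigma_\rho/4$, and so $Q(\rho')\le4Q_*$. Therefore
\[
13\tau\ge\int_J\bH_{ij}\ge\frac{|J|}{4\pi}\,\E_xe^{-2Q_*},
\]
and Jensen's inequality gives $\E_xe^{-Q_*/2}\le C\tau^{1/8}$. Fix $x$. If $m$ in \eqref{eq:H} vanishes somewhere on $J\cap(-1,1)$, then $0\le H_j\le\phi(t_j)\le e^{-Q_*/2}$ throughout. Otherwise $m$ has constant sign, and the oscillation of $H_j$ is at most $\sup\phi(t_j)\Phi(-|m|)\le e^{-Q_*/2}$. The same holds for $H_i$, so $\omega\le C\tau^{1/8}$. By \eqref{eq:psd}, $|K|H_{ij}\le e^{-Q_*/2}$, which bounds the remaining term.

\emph{Case 2: $|J|<\tau^{1/2}$, and $1-\rho^2>\tau^{1/8}$ on $J$.} The density $H_{ij}$ has first derivatives in $t$ bounded by $C(1-\rho^2)^{-1}$ and second derivatives bounded by $C(1-\rho^2)^{-3/2}$. Since $\partial_\rho H_j=-\partial_{t_j}H_{ij}$ and $\partial_\rho H_{ij}=\partial_{t_i}\partial_{t_j}H_{ij}$, we obtain $\omega\le C\tau^{3/8}$ and $|\Delta\bH_{ij}|\le C\tau^{5/16}$. Cauchy--Schwarz gives $\phi(m)\le\sqrt{\Phi(m)}$, so $\bH_{ij}\le\tau^{-1/16}\bH_j^{1/2}$ by \eqref{eq:H}. With \eqref{eq:b} and $|\Delta b|\le2$ this yields
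\[
|\Delta b|\,\bH_{ij}(\widehat\rho)\le\tau^{-1/16}\big(2|\Delta b|\,\bH_j(\widehat\rho)\big)^{1/2}\le C\tau^{1/8}.
\]
The same bound holds for $\Delta b'$, and $|\Delta\rho|\,\bH_{ij}\le\tau^{7/16}$. As $|\Delta K|\le C(|\Delta b|+|\Delta b'|+|\Delta\rho|)$, we get $|\Delta(K\bH_{ij})|\le C\tau^{1/8}$.

\emph{Case 3: $|J|<\tau^{1/2}$, and $1-\rho^2\le\tau^{1/8}$ somewhere on $J$.} Here $\omega$ need not be small, but $1-\rho^2\le3\tau^{1/8}$ on all of $J$. By \eqref{eq:psd}, any two admissible tuples with first entries in $J$ have $b$ entries within $C\tau^{1/16}$, and likewise for $b'$. Since $H_i,H_j\le1$, this proves (b) and bounds the first two terms in (a).

For the last term let $Z(\rho)=\E[z_iz_j\chi_i\chi_j]$. This is \eqref{eq:M3} with $a_i=a_j=1$ and $b=b'=q=\rho$. Subtracting $a_ia_jZ$ from \eqref{eq:M3}, and using \eqref{eq:psd} and $|t_iH_i|,|t_jH_j|\le1$, we find
\[
M_3=a_ia_jZ(\rho)+(q-\rho a_ia_j)\bH(\rho)+O\big(\sqrt{1-\rho^2}\big).
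\]
Couple different values of $\rho$ by $z_j=\rho z_i+\sqrt{1-\rho^2}\,\zeta$. Two values in $J$ give variables at mean square distance $O(\tau^{1/2})$, whose indicators differ with probability $O(\tau^{1/4})$. So $|\Delta Z|\le C\tau^{1/8}$ by Cauchy--Schwarz, and $|\Delta q|\,\bH(\widehat\rho)\le C\tau^{1/16}$.
\end{proof}

\subsection{The algorithm}

Lemma~\ref{lem:pair} lets us freeze the weights at any one tuple that fits the data. The constraints on $\Gamma$ then become convex. Set $\tau=(\eps\gamma/(C_2dR))^{40}$ for a large constant $C_2$, and let $\eta$ be as in that lemma.

\begin{enumerate}
\item Compute local parameters by Lemma~\ref{lem:local} with accuracy $\tau/(C_2R)$.
\item For each pair $i<j$, let $\widehat M$ be the empirical mean of $\chi_i\chi_j(1,e_i,e_j,e_ie_j)$, where $e_i=y_i-\widehat A_i^\top x$. Use enough records for accuracy $\tau/2$.
\item For each pair, enumerate the $2\times2$ blocks of operator norm less than $1$ on a grid of mesh $(\tau/R)^{C_3}$, for a large constant $C_3$. Estimate $M(\theta)$ for each block to accuracy $\tau$, by simulating it on the covariates of fresh records. Keep the blocks whose estimates are within $3\tau$ of $\widehat M$ in every entry.
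\item Let $\widehat\theta_{ij}$ be any kept tuple. Let $J_{ij}$ be the smallest interval containing all kept values of $\rho$, extended by $2\tau^2$ on each side and intersected with $[-1,1]$.
\item Output the local parameters and any admissible $\Gamma$ satisfying
\begin{equation}\label{eq:sdp}
\rho_{ij}\in J_{ij}\quad\text{and}\quad D_{\widehat\rho_{ij}}(\theta_{ij},\widehat\theta_{ij})\le2\eta\qquad\text{for all }i<j.
\end{equation}
\end{enumerate}
The three weights in \eqref{eq:sdp} are averages of known bounded functions of $x$. We estimate them to accuracy $\eta/100$, which changes $D$ by less than $\eta/10$.

\subsection{Proof of Theorem~\ref{thm:cov}}

Under $P^\circ$ we have $e_i=u_i^\circ$, so $(\chi_i,\chi_ie_i)$ has $L^2$ norm at most $\sqrt2$. By Step 1, its versions under $P$ and $P^\circ$ can be coupled within $C\tau/C_2$ in $L^2$. Hence $\norm{\widehat M-M(\theta^\circ)}_\infty\le\tau$ for every pair.

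The block $\Gamma_{ij}^\circ$ has norm at most $1-(\tau/R)^C$, so its nearest grid point is enumerated. By Lemma~\ref{lem:basic}(i), that point has its tuple within $\tau^2$ of $\theta^\circ$ and its moments within $\tau$ of $M(\theta^\circ)$. It is therefore kept. Conversely, every kept tuple has moments within $5\tau$ of $M(\theta^\circ)$. By monotonicity and \eqref{eq:holder}, $\bH$ varies by at most $13\tau$ on $J_{ij}$. Thus Lemma~\ref{lem:pair} applies.

By part (a) of that lemma, $\Gamma^\circ$ satisfies \eqref{eq:sdp} with room to spare. Indeed, within the affine space of symmetric matrices with identity diagonal blocks, the feasible set contains a ball of radius $(\tau/(dR))^C$ around $\Gamma^\circ$. The set is convex, has diameter at most $4d$, and has an efficient separation oracle. The ellipsoid method finds a feasible $\Gamma$ in polynomial time.

Let $\widehat P$ be the resulting model. For each pair and each $r\in J_{ij}\cap(-1,1)$, the triangle inequality and both parts of Lemma~\ref{lem:pair} give
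\begin{equation}\label{eq:final}
D_r(\theta_{ij},\theta_{ij}^\circ)\le5\eta .
\end{equation}
Lemmas~\ref{lem:interp} and~\ref{lem:basic}(ii) now show that
\[
\TV(\widehat P^\gamma,P^\gamma)\le d^2(26\tau+5\eta/\gamma^2)+2d\tau/\gamma\le\eps .
\]
This is part (a), and part (b) follows from Lemma~\ref{lem:basic}(iii). For part (c), we have $\bH(\rho^\circ)\ge\alpha-\tau\ge\alpha/2$, so \eqref{eq:final} gives $|q_{ij}-q_{ij}^\circ|\le10\eta/\alpha$. The variances under $\widehat P$ and $P^\circ$ agree. The last two claims of Lemma~\ref{lem:local} finish the proof. \qed

\section{Estimating the Local Parameters}\label{sec:local}

We now prove Lemma~\ref{lem:local}. For a standard normal $z$, put $p=\Phi(-t)$. Let $\lambda,\mu_2,\mu_3$ be the mean, variance and third central moment of $z$ given $z>t$. Differentiating the cumulant generating function gives
\[
\lambda(t)=\phi(t)/p,\qquad \mu_2=1-\lambda'=1-\lambda(\lambda-t),\qquad\mu_3=\lambda''.
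\]
Sampford~\cite{Sam53} proved that $0<\lambda'<1$ and $\lambda''>0$ on $\R$. We will use
\begin{equation}\label{eq:mills}
\lambda\le|t|+1,\qquad\phi(t)\le\sqrt{p(1-p)},\qquad\mu_3\ge c\,p(1-p).
\end{equation}
The first bound follows from $\lambda(0)<1$ and $0<\lambda'<1$. The second holds because $\phi(t)=\Cov(z,\mathbf 1\{z>t\})$. For the third, $\mu_3\sim2/t^3$ as $t\to\infty$ and $\mu_3\sim t^2\phi(t)$ as $t\to-\infty$. So the positive continuous function $\mu_3/(p(1-p))$ tends to infinity at both ends.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We treat each coordinate separately and drop the index $i$. Now $t=B^\top x$, and $p,\lambda,\mu_2,\mu_3$ are functions of $x$. Write $\norm g_*^2=\E_x[p\,g^2]$. We use two accuracies, $\nu=(\tau/R)^{C}$ and then $\xi=(\nu/R)^{C}$, for sufficiently large constants.

\emph{The selection equation.} Let $\Psi'=\Phi$, and minimize the convex loss $\E[\Psi(-B'^\top x)+\chi B'^\top x]$ over $\norm{B'}\le R$. Its excess over the value at $B$ is an average Bregman divergence of $\Psi$. Since $\Phi$ is $1$-Lipschitz, the excess at $\widehat B$ is at least $\frac12\E(\widehat p-p)^2$. Replacing $B$ by $\widehat B$ changes $\chi$ with probability $\E|\widehat p-p|$, which we can make smaller than any given inverse polynomial. The number $N$ of records used in the rest of this proof does not depend on that accuracy, so we take it much smaller than $\xi/(dN)$. With high probability those $N$ records are then the same in both models, and the conclusions of the lemma are affected negligibly. We may thus assume $\widehat B=B$.

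\emph{Residual moments.} The conditional mean is $f(x)=\E[y\mid x,\chi=1]=A^\top x+a\lambda$. Minimize $\E[\chi(y-A'^\top x-a'\lambda)^2]$ over $\norm{A'}\le R$ and $|a'|\le1$. This gives $\widehat f$ with $\norm{\widehat f-f}_*\le\xi/(CR^2)$, even if it does not determine $a$. Given $x$ and $\chi=1$, we have $y-f=a(z-\lambda)+\sigma w$. Hence
\[
V_2:=\E[\chi(y-f)^2]=\sigma^2\,\E p+a^2\,\E[p\mu_2],\qquad
V_3:=\E[\chi(y-f)^3]=a^3\,\E[p\mu_3].
\]
As $|f|,|\widehat f|\le3R$, using $\widehat f$ in place of $f$ lets us estimate $V_2,V_3$ to accuracy $\xi$. We estimate $\E p$, $\E[p(1-p)]$, $\E[p\mu_2]$ and $\E[p\mu_3]$ to the same accuracy.

\emph{The estimator.} If the estimate of $\E[p(1-p)]$ is at least $2\nu$, let $\widehat a$ be the cube root of the estimated ratio $V_3/\E[p\mu_3]$, clipped to $[-1,1]$. Otherwise let $\widehat a=0$. Choose $\widehat\sigma\in[0,\sqrt{1-\widehat a^2}]$ to fit the estimated equation for $V_2$ as closely as possible. Choose $\widehat A$ of norm at most $R$ to minimize $\E[\chi(y-\widehat a\lambda-\widehat A^\top x)^2]$ up to $\xi^2$. Comparing with $A$ gives
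\begin{equation}\label{eq:A}
\norm{(\widehat A-A)^\top x}_*\le2|\widehat a-a|\,\norm\lambda_*+\xi .
\end{equation}

\emph{First case: $\widehat a$ is the cube root.} Here $\E p\ge\E[p(1-p)]\ge\nu$, and \eqref{eq:mills} gives $\E[p\mu_3]\ge c\nu^2$ and $\norm\lambda_*\le1$. Therefore
\[
|\widehat a-a|^3\le4|\widehat a^3-a^3|\le C\xi/\nu^2,\qquad
|\widehat\sigma-\sigma|^2\le|\widehat\sigma^2-\sigma^2|\le C(|\widehat a-a|+\xi)/\nu .
\]
Use $(z^\circ,w^\circ)=(z,w)$, so that $\chi^\circ=\chi$. By the choice of $\xi$, both $\E(u-u^\circ)^2$ and $\norm{(\widehat A-A)^\top x}_*^2$ are at most $\nu$. So $\E\norm{X-X^\circ}^2\le4\nu$.

\emph{Second case: $\widehat a$ is set to $0$.} Here $\E[p(1-p)]\le3\nu$, so selection is almost determined by $x$, and $a$ may be impossible to estimate. By \eqref{eq:mills}, both $\norm\lambda_*^2=\E[\phi(t)\lambda]$ and $\E[p(1-\mu_2)]=\E[\phi(t)(\lambda-t)]$ are at most $CR\sqrt\nu$. Thus $V_2=\Var(u)\,\E p+O(R\sqrt\nu)$, and with \eqref{eq:A} we get
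\[
\norm{(\widehat A-A)^\top x}_*^2+|\widehat\sigma^2-\Var(u)|\,\E p\le CR\sqrt\nu .
\]
Let $z^\circ$ be a fresh standard normal. Let $w^\circ=u/\sqrt{\Var(u)}$, or a fresh normal if $u=0$. Then $\E p\cdot\E(u-u^\circ)^2\le CR\sqrt\nu$ and $\Pr[\chi\ne\chi^\circ]\le6\nu$. Since $\chi^\circ$ is independent of $(u,u^\circ)$ given $x$, \eqref{eq:X} gives $\E\norm{X-X^\circ}^2\le CR^2\sqrt\nu$.

\emph{Combining the coordinates.} The variables $(z_i^\circ,w_i^\circ)_{i\le d}$ are jointly Gaussian and independent of $x$, with an admissible covariance $\Gamma'$. Take $\Gamma^\circ=(1-\xi)\Gamma'+\xi I$. By Lemma~\ref{lem:basic}(i), the resulting model is $\tau$-close to $P$. In both cases we showed $\E p_i\cdot\E(u_i-u_i^\circ)^2\le\tau^2$, and passing from $\Gamma'$ to $\Gamma^\circ$ moves each covariance by at most $\xi$. This gives the claim about $\Cov(u^\circ)$.
\end{proof}

\section{Dependence on the Condition Number (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

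The notation of this section is independent of the previous ones. Let $n$ be large and $\omega=6\sqrt n$.

\paragraph{The hardness assumption.} In the \emph{Continuous LWE} problem we receive independent pairs $(U,\vartheta)$ with $U\sim N(0,I_n)$. In the null case $\vartheta$ is uniform on $[0,2\pi)$ and independent of $U$. In the planted case $\vartheta=\omega v^\top U+N(0,1)\bmod2\pi$ for a hidden, uniformly random unit vector $v$. We assume that no polynomial time algorithm distinguishes the two cases with constant advantage. In the normalization of~\cite{BRST21}, the frequency is $\omega/\sqrt{2\pi}\ge2\sqrt n$ and the noise is $1/\sqrt{2\pi}$. Their main theorem turns such a distinguisher into polynomial time quantum algorithms that approximate GapSVP and SIVP within polynomial factors.

Accept each pair with probability $(1+\delta\cos\vartheta)/2$. An accepted $U$ has law $Q_0=N(0,I_n)$ in the null case. In the planted case it has the law $Q_v$ whose density with respect to $Q_0$ is proportional to
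\begin{equation}\label{eq:Qv}
1+\delta e^{-1/2}\cos(\omega v^\top U).
\end{equation}

\paragraph{Proof strategy.} We want complete records to reveal a sample of $Q_v$ and incomplete ones to reveal almost nothing. The probability of passing several linear selection rules is a log-concave function of $U$, so it cannot equal \eqref{eq:Qv}. It can be very close to \eqref{eq:Qv} times a wide Gaussian factor in the direction $v$. We cancel that factor by inflating the variance along $v$ before selection.

\subsection{A polygon with the right selection probability}

Set $\omega_1=\sqrt{\omega^2+1}$, $\beta=n^{-2}$, $L=\sqrt n$ and $m=n^4$. For $\delta\in\{0,n^{-4}\}$ define
\[
G(T)=0.995\,e^{-\beta T^2/2}\,(1+\delta\cos\omega_1T).
\]
We seek a concave piecewise linear $h$ with $\Phi\circ h\approx G$. Interpolation alone has inverse polynomial error, which a polynomial time learner could detect. We instead push all of the error into high frequencies.

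\begin{lemma}[Error at high frequencies only]\label{lem:polygon}
There are affine functions $\ell_1,\dots,\ell_m$ such that, with $h=\min_j\ell_j$, the function $\Phi\circ h-G$ is orthogonal on $[-L,L]$ to $e^{\mathrm i\pi kT/L}$ for all integers $|k|\le n^2$. Their coefficients can be computed to accuracy $2^{-n}$ in time $\poly(n)$.
\end{lemma}
\begin{proof}
On $[-L,L]$ we have $G=0.995+O(1/n)$, $G'=O(n^{-3/2})$ and $G''=-0.995\beta+O(n^{-3})$. Let $z_0=\Phi^{-1}(0.995)$ and $h_0=\Phi^{-1}\circ G$. Then $h_0=z_0+O(1/n)$ and
\[
h_0''=\frac{G''}{\phi(h_0)}+\frac{h_0\,G'^2}{\phi(h_0)^2}=-\Theta(n^{-2}).
\]
Let $\norm\cdot_2$ be the norm for the uniform probability measure on $[-L,L]$. Let $V$ be the space of real trigonometric polynomials of period $2L$ and degree at most $n^2$, and let $\Pi$ be the orthogonal projection onto $V$. Cauchy--Schwarz on the coefficients gives $\norm g_\infty\le Cn\norm g_2$ and $\norm{g''}_\infty\le Cn^4\norm g_2$ for $g\in V$. Let $\mathcal I$ denote linear interpolation at $m+1$ equally spaced knots, so that $\norm{\mathcal If-f}_\infty\le n^{-7}\norm{f''}_\infty$.

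On the ball $\{g\in V:\norm g_2\le n^{-7}\}$ consider
\[
\Lambda(g)=g-\frac1{\phi(z_0)}\,\Pi\big[\Phi(\mathcal I(h_0+g))-G\big].
\]
We have $\norm{\Lambda(0)}_2=O(n^{-9})$. For $g_1,g_2$ in the ball and $e=g_1-g_2$, the mean value theorem gives $\Lambda(g_1)-\Lambda(g_2)=\Pi[e-W\cdot\mathcal Ie]$ for a function $W=1+O(1/n)$. Also $\norm{\mathcal Ie-e}_\infty\le Cn^{-3}\norm e_2$. So $\Lambda$ has Lipschitz constant $O(1/n)$, maps the ball into itself, and has a fixed point $g$.

Since $\norm{g''}_\infty=O(n^{-3})$, the function $h_0+g$ is concave. Its interpolant is therefore the minimum of its $m$ affine pieces, and the fixed point equation is the required orthogonality. The iteration converges geometrically, and each step integrates explicit entire functions over $m$ intervals, which gives the time bound.
\end{proof}

Rounding the coefficients changes a record below with probability $e^{-\Omega(n)}$, so we ignore it.

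\subsection{The hard models}

Let $\varrho=\omega/\omega_1$. Draw independently $T\sim N(0,1/(1-\beta))$, $Z\sim N(0,1)$, $U'\sim N(0,I_n-\varrho^2vv^\top)$ and $\zeta_1,\dots,\zeta_m\sim N(0,I_n)$. Let $\bar\zeta$ be the average of the $\zeta_j$, and put
\[
U=\varrho Tv+U',\qquad Y_j=\frac U{\sqrt m}+\sqrt\kappa\,(\zeta_j-\bar\zeta).
\]
The model $P_v$ has outcomes $Y=(Y_1,\dots,Y_m)$ in dimension $d=mn=n^5$. Every coordinate of $Y_j$ has selection variable $\ell_j(T)-Z$. The model $P_0$ is the same, except that $U\sim N(0,I_n)$ is independent of $T$.

Under $P_v$ we have $\Cov(U)=I+\frac{\varrho^2\beta}{1-\beta}vv^\top$. The eigenvalues of $\Cov(Y)$ are $\kappa$ and those of $\Cov(U)$, so they lie in $[1,\kappa]$ for $\kappa\ge2$. A record is complete on the event $\cC=\{Z<h(T)\}$, and then it reveals $U=m^{-1/2}\sum_jY_j$.

For a law $Q$ on $\R^n$, let $\Sim(Q)$ be the following law of records. Draw $(T,Z)$ to determine which blocks are seen. Draw an independent $U\sim Q$ if $\cC$ holds, and set $U=0$ otherwise. Then form the $Y_j$ as above. This can be done from samples of $Q$ without knowing $v$.

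\begin{lemma}[Simulation]\label{lem:sim}
Let $p_0=0.995\sqrt{1-\beta}$. Then $|\Pr[\cC]-p_0|\le e^{-\Omega(n)}$, so $P_v,P_0\in\mathcal M(d,\kappa)$. Under $P_v$, the law of $U$ given $\cC$ is within $e^{-\Omega(n)}$ of $Q_v$. For every $N$,
\[
\TV\big(P_v^{\otimes N},\Sim(Q_v)^{\otimes N}\big)\le\sqrt{Nd/\kappa}+Ne^{-\Omega(n)},
\]
and the same bound holds for $P_0$ and $Q_0$.
\end{lemma}
\begin{proof}
We have $\Pr[\cC\mid T,U]=G(T)+E(T)$, where $E=\Phi\circ h-G$. Let $\widetilde E$ be the periodic extension of $E$ from $[-L,L]$. It is bounded by $1$, and its Fourier coefficients vanish for $|k|\le n^2$. Given $U$, the variable $T$ is Gaussian with variance $1/(1-\beta+\omega^2)\ge1/\omega_1^2$. Hence
\[
\big|\E[\widetilde E(T)\mid U]\big|\le\sum_{|k|>n^2}\exp\Big(-\frac{\pi^2k^2}{2L^2\omega_1^2}\Big)=e^{-\Omega(n^2)}.
\]
As $\Pr[|T|>L]=e^{-\Omega(n)}$, it follows that $\E\,|\E[E(T)\mid U]|\le e^{-\Omega(n)}$.

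For the main term, the density of $T$ times $G(T)$ equals $p_0\phi(T)(1+\delta\cos\omega_1T)$. If $T$ were standard normal, then $U$ would be $N(0,I_n)$, and $T$ given $U$ would be $N(\varrho v^\top U,1/\omega_1^2)$. So the measure $\mathcal A\mapsto\E[G(T)\mathbf 1\{U\in\mathcal A\}]$ has density exactly $p_0$ times \eqref{eq:Qv} with respect to $Q_0$. The integral of \eqref{eq:Qv} is $1+O(e^{-\omega^2/2})$. This proves the claims about $\cC$.

Now condition on $(T,Z,U)$, and suppose block $j_0$ is hidden. In all other blocks, the term $U/\sqrt m$ has the same effect as shifting $\zeta_{j_0}$ by $-\sqrt{m/\kappa}\,U$. Deleting that term therefore costs at most $m\norm U^2/(2\kappa)$ in KL divergence. By convexity, deleting it in all incomplete records costs at most $d/\kappa$ per record. The law obtained in this way is within $e^{-\Omega(n)}$ of $\Sim(Q_v)$, and in the case of $P_0$ it equals $\Sim(Q_0)$. Pinsker's inequality completes the proof.
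\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).} The upper bound is Proposition~\ref{prop:stat}. Suppose an efficient learner as in the statement exists. Take $\delta=n^{-4}$, $\eps=1/d=n^{-5}$ and $\kappa=d^{(2C+2)/c}$. The learner runs in time $\poly(n)$ and uses $N$ records with $Nd/\kappa\le1/d$. Given a Continuous LWE instance, produce samples of $Q_0$ or $Q_v$ by rejection sampling, apply $\Sim$, and run the learner. By Lemma~\ref{lem:sim}, with probability $2/3-o(1)$ its output is within $\eps$ of $P_0$ or $P_v$, respectively.

Let $\psi$ be the Gaussian density of $Y$ under $P_0$. For a law of records whose complete records have sub-probability density $f$, put
\[
\mathcal D(f)=\int(p_0\psi-f)_+=\E_{Y\sim\psi}\big(p_0-f(Y)/\psi(Y)\big)_+ .
\]
This functional is $1$-Lipschitz in $L^1$. For $P_0$ it is at most $e^{-\Omega(n)}$. For $P_v$, Lemma~\ref{lem:sim} shows that it is within $e^{-\Omega(n)}$ of
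\[
p_0\,\delta e^{-1/2}\,\E_{g\sim N(0,1)}(-\cos\omega g)_+=\Omega(n^{-4}).
\]
So the learner's output $\widehat f$ has $\mathcal D(\widehat f)=O(n^{-5})$ in the null case and $\mathcal D(\widehat f)=\Omega(n^{-4})$ in the planted case.

If $\widehat f$ can be evaluated, we estimate $\mathcal D(\widehat f)$ to accuracy $n^{-5}$ by sampling from $\psi$. If the output is a selection model, its outcome covariance is nonsingular whenever the learner succeeds. Then $\widehat f(Y)$ is a known Gaussian density times the conditional probability of a complete record given $Y$. We replace that probability by an average of $n^{12}$ simulated draws, which changes $\widehat f$ by at most $n^{-6}$ in expected $L^1$ norm. Either way we distinguish the two cases with advantage $1/3-o(1)$, contradicting the assumption.

\paragraph{Part (b).} Take $\delta=0$, so that $Q_v=Q_0$. By Lemma~\ref{lem:sim},
\[
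\TV(P_v^{\otimes N},P_0^{\otimes N})\le2\sqrt{Nd/\kappa}+Ne^{-\Omega(n)}.
\]
Before selection, $v^\top U$ has variance $1$ in one model and $1+\Theta(n^{-2})$ in the other. So the two laws of $Y$ are at $\TV$ distance $\Omega(n^{-2})>2/d$. An estimator with error $1/d$ and success probability $2/3$ forces the displayed distance to be at least $1/3$, which gives the bound on $N$. \qed

\begin{remark}
The construction also shows why each outcome has only one selection variable in Theorem~\ref{thm:main}. Suppose an outcome could be required to pass several. Take $U$ itself as the outcome vector, revealed exactly on $\cC$. The masks are then unnecessary, and the proof of part (a) rules out polynomial time learning already for $\kappa=2$.
\end{remark}

\section{Conclusion}

We showed that the Gaussian selection model can be learned in polynomial time when both the covariance and the selection rules are unknown, and that the polynomial dependence on the condition number is inherent. For recovering the uncensored Gaussian the obstacle is statistical. For learning the observed distribution it is computational. Determining the right exponents remains open. It would also be interesting to handle outcomes that depend on a constant number of selection variables, and to reduce the dependence on the norm bound $R$ to a logarithmic one.

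\appendix

\section{Removing the Norm Bounds (Proof of Theorem~\ref{thm:main})}\label{app:scale}

A selection model is the case $x\equiv1$ of \eqref{eq:model}, except that its means, scales and thresholds are unbounded. A constant $s_i$ corresponds to $t_i=\pm\infty$. We reduce to the bounded case. For the first part of the theorem, read $\alpha=1$ in the parameter choices below.

Let $p_*=\eps\alpha/(10d)$. Estimate each selection probability $p_i$ to accuracy $p_*/2$, and discard the coordinates whose estimates are below $p_*$. They will never be selected in the output, which costs at most $\eps/5$ in $\TV$. Under the hypothesis of the second part, nothing is discarded.

A remaining coordinate has $p_i\ge p_*/2$. Given selection, $z_i$ has density at most $1/p_i$, so its variance lies in $[p_i^2/12,1]$. Its mean lies in $[0,p_i^{-1/2}]$ by \eqref{eq:mills}. Thus the observed values of $y_i$ have variance $v_i\in[p_i^2/12,1]\cdot\Var(y_i)$, and their mean is within $\sqrt{\Var(y_i)/p_i}$ of $\E y_i$. Their fourth moment about $\E y_i$ is at most $3\Var(y_i)^2/p_i$. So $\poly(d/p_*)$ records give a sample variance $\widehat v_i\in[v_i/2,2v_i]$ and a sample mean accurate to $\sqrt{v_i}$.

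Subtract the sample mean from $y_i$ and divide by $10\sqrt{\widehat v_i}/p_*$. Afterwards
\[
p_*^2/200\le\Var(y_i)\le1,\qquad|\E y_i|\le1+\sqrt{2/p_*},\qquad t_i\le\sqrt{2/p_*}.
\]
The correlation matrix of $y$ has smallest eigenvalue at least $1/\kappa$, so now $\Cov(y)\succeq I/\kappa'$ with $\kappa'=200\kappa/p_*^2$.

Put $\eps'=\eps\alpha/(Cd\kappa')$, $\gamma=\eps'/(2d\sqrt{\kappa'})$ and $R=1/\gamma$, for a large constant $C$. Raising every threshold below $-R$ to $-R$ gives an $R$-bounded model, and changes a record with probability at most $de^{-R^2/2}$. The algorithm of Theorem~\ref{thm:cov} with parameters $\eps',\gamma$ uses $R^{O(1)}$ records, so with high probability it sees no difference. Run it, take $\widehat P^\gamma$, and undo the rescaling.

Theorem~\ref{thm:cov}(b) gives the first part of Theorem~\ref{thm:main}. For the second, Theorem~\ref{thm:cov}(c) shows that the rescaled mean and covariance of $y$ are correct to $2\eps'/\alpha$ in every entry. By Pinsker's inequality the two Gaussians are then within $O(d\kappa'\eps'/\alpha)\le\eps$. \qed

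\section{Sample Complexity without a Time Limit}

\begin{proposition}\label{prop:stat}
For $\eps\le1/2$, the records of models in $\mathcal M(d,\kappa)$ can be learned to $\TV$ error $\eps$, with probability $0.99$, from $O(d^2\log(d\kappa/\eps)/\eps^2)$ samples.
\end{proposition}
\begin{proof}
Divide $y$ by $\sqrt\kappa$ and clip the thresholds to $[-R,R]$ with $R=Cd/\eps$. At a cost of $\eps/20$ in $\TV$, this gives an $R$-bounded model $P$ with $\Cov(u)\succeq I/\kappa$. Take nets of mesh $\xi=(\eps/(d\kappa))^C$ for the local parameters and for the admissible matrices. Together they have $(d\kappa/\eps)^{O(d^2)}$ points.

Rounding the local parameters changes each $\chi_i$ with probability at most $\xi$, and each $y_i$ by $O(\xi)$ in $L^2$. By \eqref{eq:X} and Lemma~\ref{lem:basic}(i), some net point $P'$ is $CR\xi^{1/8}$-close to $P$. With $\gamma=\eps/(40d\sqrt\kappa)$, parts (ii) and (iii) of that lemma show that $P'^\gamma$ is within $\eps/5$ of the true law.

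The minimum distance estimator over a finite family $\mathcal F$, given $N$ samples, has with probability $0.99$ an error of at most three times the best error in $\mathcal F$ plus $O(\sqrt{\log|\mathcal F|/N})$~\cite[Chapter~6]{DL01}. Apply it to the family of all $P'^\gamma$.
\end{proof}

\end{document}
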